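# Tight Bounds for Verifying Loop-Free Programs as Differentially Private

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how hard it is to verify approximate differential privacy for loop-free probabilistic programs, modelled as randomized Boolean circuits. Gaboardi, Nissim and Purser proved that deciding $\varepsilon$-differential privacy is $\mathsf{coNP}^{\#\mathsf P}$-complete, and left $(\varepsilon,\delta)$-differential privacy between $\mathsf{coNP}^{\#\mathsf P}$ and $\mathsf{coNP}^{\#\mathsf P^{\#\mathsf P}}$. We show that the latter problem is $\mathsf{coNP}^{\#\mathsf P^{\#\mathsf P}}$-complete for every fixed $\varepsilon\ge0$ and $0<\delta<1$, even if each output bit depends on only three bits. Pure differential privacy remains $\mathsf{coNP}^{\#\mathsf P}$-complete under this restriction, and is in $\mathsf P$ when three is replaced by two. Finally, we classify the problems of approximating the parameters. Approximating $\varepsilon$ is $\mathsf{coNP}^{\#\mathsf P}$-complete when $\delta>0$. When $\delta=0$ it is complete for $\forall\cdot\mathsf{BPP}_{\rm path}$, a class between $\Pi_2^p$ and $\Pi_3^p$. Approximating $\delta$ is complete for $\forall\cdot\mathsf{SZK}$, a subclass of $\mathsf{coAM}$.

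## 1 Introduction

Differential privacy [7, 8] limits how much one person's data can affect the output distribution of a program. Privacy proofs are easy to get wrong [16], and a correct proof may fail to cover a finite-precision implementation [17]. This motivates tools that check privacy directly from code, and raises the question of how much computational power such tools need.

Gaboardi, Nissim and Purser [11] studied this question for loop-free Boolean programs with probabilistic choice. Their main theorem states that deciding $\varepsilon$-differential privacy is $\mathsf{coNP}^{\#\mathsf P}$-complete. For $(\varepsilon,\delta)$-differential privacy they obtained the same lower bound and the upper bound $\mathsf{coNP}^{\#\mathsf P^{\#\mathsf P}}$. They also showed that the parameters cannot be approximated in polynomial time unless $\mathsf P=\mathsf{NP}$. They left open both the gap for $(\varepsilon,\delta)$-differential privacy and the classification of the approximation problem. This paper addresses these two questions.

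### 1.1 Contributions

Call a circuit *$d$-local* if each output depends on at most $d$ of its input and random bits. We prove three results.

- **Pure differential privacy.** For every fixed $\varepsilon>0$, the problem is $\mathsf{coNP}^{\#\mathsf P}$-complete already for 3-local circuits with one input bit. For 2-local circuits it is in $\mathsf P$ (Theorem 5).

- **Approximate differential privacy.** For every fixed $\varepsilon\ge0$ and $0<\delta<1$, the problem is $\mathsf{coNP}^{\#\mathsf P^{\#\mathsf P}}$-complete, again already for 3-local circuits (Theorem 9). This is our main result: allowing $\delta>0$ costs a full additional level of counting.

- **Approximating the parameters.** Consider distinguishing $(\varepsilon,\delta)$-private circuits from those that are not even $(\varepsilon',\delta')$-private. This problem is complete for the classes in the table (Theorems 5, 9 and 13).

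| | $\varepsilon=\varepsilon'$ | $\varepsilon<\varepsilon'$ |
|---|---|---|
| $\delta=\delta'=0$, $\varepsilon>0$ | $\mathsf{coNP}^{\#\mathsf P}$ (see [11]) | $\forall\cdot\mathsf{BPP}_{\rm path}$ |
| $0<\delta=\delta'<1$ | $\mathsf{coNP}^{\#\mathsf P^{\#\mathsf P}}$ | $\mathsf{coNP}^{\#\mathsf P}$ |
| $0<\delta<\delta'<1$ | $\forall\cdot\mathsf{SZK}$ | $\forall\cdot\mathsf{SZK}$ |

**The relation to statistical difference.** For $\varepsilon=0$ and one pair of inputs, the least valid $\delta$ is the statistical difference of two samplable distributions. Approximating this quantity characterizes $\mathsf{SZK}$ [21]. The last row of the table builds on that characterization and on its recent extension by Hu and Liu [13]. The other rows use neither result.

## 2 Preliminaries

**Numbers.** We write $\alpha=e^\varepsilon$ and $\alpha'=e^{\varepsilon'}$. As in [11], the numbers $\alpha,\alpha',\delta,\delta'$ are always rational. We put $a_+=\max(a,0)$. All reductions are polynomial-time many-one reductions.

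### 2.1 Differential privacy in probabilistic circuits

Loop-free probabilistic programs and probabilistic circuits can be translated into each other efficiently [11], so we work with circuits.

A *probabilistic circuit* $\psi$ is a Boolean circuit whose *sources* are input bits and independent uniform random bits, called *coins*. We write $\psi(x)$ for its output distribution on input $x$. The circuit is *$d$-local* if each output is reachable from at most $d$ sources. Two inputs are *neighbors* if they differ in one bit.

**Definition 1** ([7, 8]). A circuit $\psi$ is *$(\varepsilon,\delta)$-differentially private*, or $(\varepsilon,\delta)$-DP, if
$$\Pr[\psi(x)\in E]\le e^\varepsilon\Pr[\psi(x')\in E]+\delta$$
for all neighbors $x,x'$ and all events $E$. When $\delta=0$ we write $\varepsilon$-DP.

For distributions $P,Q$ and $\alpha\ge1$, let
$$D_\alpha(P\|Q)=\sum_o\big(P(o)-\alpha Q(o)\big)_+=\max_E\big(P(E)-\alpha Q(E)\big).$$
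This quantity is non-increasing in $\alpha$, and $D_1$ is the statistical difference.

**Reformulation 2.** A circuit $\psi$ is $(\varepsilon,\delta)$-DP if and only if $D_\alpha(\psi(x)\|\psi(x'))\le\delta$ for all ordered pairs of neighbors $x,x'$.

### 2.2 The decision and approximation problems

**Definition 3.** The problems Decide-$\varepsilon$-DP and Decide-$\varepsilon,\delta$-DP ask whether a given circuit is $\varepsilon$-DP or $(\varepsilon,\delta)$-DP, respectively.

For constants $0\le\varepsilon\le\varepsilon'$ and $0\le\delta\le\delta'<1$, the promise problem Gap-DP$(\varepsilon,\delta;\varepsilon',\delta')$ has the $(\varepsilon,\delta)$-DP circuits as yes-instances. Its no-instances are the circuits that are not $(\varepsilon',\delta')$-DP.

A promise problem belongs to a class of languages if some language in the class contains all its yes-instances and none of its no-instances.

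### 2.3 Counting classes

A function $f$ is *given by a circuit* $C$ if $f(y)=|\{z:C(y,z)=1\}|$. If $f\in\#\mathsf P$, then from an instance $I$ we can compute in polynomial time a circuit giving $f(I,\cdot)$ on arguments of a prescribed polynomial length. We often suppress the argument $I$.

For an oracle $O$, the class $\mathsf{GapP}^O$ consists of the differences of two $\#\mathsf P^O$ functions. It contains the polynomial-time integer functions. It is closed under subtraction, multiplication, uniform sums of polynomially many terms, and polynomial-time substitution of arguments [9].

Let $H\in\mathsf{GapP}^O$ have arguments of length polynomial in $|I|$. For a large enough polynomial $q$, the number $G=2^{q(|I|)}$ satisfies
$$|H|\le G\qquad\text{and}\qquad G+H\in\#\mathsf P^O.\tag{1}$$
Indeed, if $H=h_1-h_2$ and $h_2$ counts a subset of $\{0,1\}^{q(|I|)}$, then $G-h_2$ counts its complement.

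Our counting lower bounds start from the following normal form. Its idea, guessing oracle answers and checking them all with one exact count, is due to Torán [24].

**Lemma 4.** Let $M$ be a nondeterministic polynomial-time machine with an oracle $h\in\#\mathsf P^O$. There are $H\in\mathsf{GapP}^O$ and a polynomial $p$ such that the number of accepting runs of $M$ on $I$ is
$$\sum_{w\in\{0,1\}^{p(|I|)}}H(I,w)_+ .$$

*Proof.* A transcript lists the nondeterministic choices of a run together with claimed oracle answers $a_1,\dots,a_j$. Encode transcripts injectively as strings of length $p(|I|)$. Given $w$, simulate $M$ within its time bound, using the listed choices and answers.

If $w$ is not exactly the encoding of an accepting simulation, put $H(I,w)=0$. Otherwise, let $q_1,\dots,q_j$ be the queries made, and put
$$H(I,w)=1-\sum_{i=1}^j\big(a_i-h(q_i)\big)^2 .$$
The closure properties give $H\in\mathsf{GapP}^O$. We have $H(I,w)=1$ if $w$ describes an accepting run with correct answers, and $H(I,w)\le0$ otherwise. ∎

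In particular, every $L\in\mathsf{coNP}^{\#\mathsf P^O}$ has an $H\in\mathsf{GapP}^O$ such that
$$I\in L\iff H(I,w)\le0\text{ for all }w\in\{0,1\}^{p(|I|)}.\tag{2}$$

### 2.4 Classes for the approximation problems

This subsection is needed only in Section 5.

A promise problem is in $\mathsf{BPP}_{\rm path}$ [12] if there are $f,g\in\#\mathsf P$ with $f+g>0$ such that $f\ge2g$ on yes-instances and $g\ge2f$ on no-instances. The class $\mathsf{SZK}$ consists of the promise problems with statistical zero-knowledge proofs.

For a class $\mathcal C$ of promise problems, a problem $\Pi$ is in $\forall\cdot\mathcal C$ if there are $\Pi'\in\mathcal C$ and a polynomial $p$ such that:

- if $I$ is a yes-instance of $\Pi$, then $(I,w)$ is a yes-instance of $\Pi'$ for every $w\in\{0,1\}^{p(|I|)}$;
- if $I$ is a no-instance of $\Pi$, then $(I,w)$ is a no-instance of $\Pi'$ for some such $w$.

We use four known results.

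**(F1)** (Stockmeyer [22].) For every $f\in\#\mathsf P$ and constant $\kappa>1$, some function $\hat f$ with $f/\kappa\le\hat f\le\kappa f$ is computable in deterministic polynomial time with a $\Sigma_2^p$ oracle.

**(F2)** (Toda and Watanabe [23].) Every function in $\#\mathsf P^{\mathsf{PH}}$ is computable in polynomial time with a $\#\mathsf P$ oracle.

**(F3)** (Okamoto [19]; Sahai and Vadhan [21].) $\mathsf{SZK}$ is closed under complement. For every problem in $\mathsf{SZK}$ and constant $\eta>0$, there is a polynomial-time map from instances to pairs of sampling circuits. The statistical difference of the pair is at most $\eta$ on yes-instances and at least $1-\eta$ on no-instances.

**(F4)** (Hu and Liu [13, Theorem 4.5].) For all constants $0\le b<a\le1$, distinguishing pairs of sampling circuits with statistical difference at least $a$ from those with statistical difference at most $b$ is in $\mathsf{SZK}$.

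## 3 The complexity of deciding pure differential privacy in local circuits

In this section we find the locality at which pure differential privacy becomes hard. The construction is reused in Sections 4 and 5.

**Theorem 5.** Decide-$\varepsilon$-DP is in $\mathsf P$ for 2-local circuits. For every fixed $\varepsilon>0$, it is $\mathsf{coNP}^{\#\mathsf P}$-complete for 3-local circuits with one input bit.

Membership in $\mathsf{coNP}^{\#\mathsf P}$ holds for all circuits [11, Section 3.1].

### 3.1 Locality two is in P

A function of two bits is of one of four kinds: a constant, a literal, a possibly negated exclusive or, or a function taking some value at exactly one point. Call a source *pinned* if an output of the second or fourth kind depends on it. Some value of that output then determines the source.

Form a graph on the sources with one edge for each output of the third kind. Given the output string, the value of one source determines its whole connected component. There are three cases.

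1. *Some component contains two input bits.* The output determines their exclusive or. Flipping one of them therefore gives distributions with disjoint supports.

2. *The component of an input bit $x_i$ contains a pinned source.* Choose values of all sources so that the resulting output $o$ determines the pinned source. Then $o$ determines $x_i$. So $o$ has positive probability on one input and probability zero on a neighbor.

3. *Neither case occurs.* Flipping an input bit together with all coins in its component preserves every output. Neighbors therefore have identical output distributions.

In the first two cases $\psi$ is not $\varepsilon$-DP for any $\varepsilon$. In the third it is $0$-DP. The cases can be told apart in polynomial time.

### 3.2 Simulating counting functions with locality three

We need two gadgets. The first is the locality construction of Applebaum, Ishai and Kushilevitz [1].

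**Lemma 6.** Suppose an output has the form $\beta=\tau_1\oplus\dots\oplus\tau_K$, where each $\tau_i$ depends on at most two sources. Using fresh coins, it can be replaced by $2K$ outputs of locality three. For every value of the old sources, the new outputs are uniform among the strings of parity $\beta$. The replacement preserves $D_\alpha(\psi(x)\|\psi(x'))$ for all $\alpha,x,x'$.

*Proof.* Take fresh coins $e_1,\dots,e_K,e'_1,\dots,e'_{K-1}$ and put $e'_0=e'_K=0$. For each $i$, output $\tau_i\oplus e_i$ and $e_i\oplus e'_{i-1}\oplus e'_i$.

These bits have parity $\beta$. For fixed old sources, they determine the $2K-1$ fresh coins, so they are uniform among the strings of that parity. Each old outcome is thus split into $2^{2K-1}$ equally likely outcomes, which leaves $D_\alpha$ unchanged. ∎

The second gadget approximates a circuit by constraints on two variables. It combines Rosenberg's quadratic penalty for a conjunction [20] with the standard method of making optimal solutions dominate a count (see [14]).

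**Lemma 7.** Given a deterministic one-output circuit $C$ and $t$ in unary, one can compute in polynomial time an integer $W\ge1$ and constraints $\Gamma_1,\dots,\Gamma_J$ on $V$ Boolean variables. The variables include the inputs of $C$, and each constraint involves at most two variables. Moreover:

1. For every set $Y$ of inputs of $C$, the number of solutions whose input part lies in $Y$ is between $W\,|Y\cap C^{-1}(1)|$ and $W\,(|Y\cap C^{-1}(1)|+2^{-t})$.
2. Both $W$ and the total number of solutions are at most $2^{V-t}$.

*Proof.* Write $C$ with $\wedge$ and $\neg$ gates. Suppose it has $N$ vertices, of which $A$ are $\wedge$ gates, and put $S=N+t$. Introduce a variable for each vertex. Require every $\neg$ gate to be correct and the output to be $1$.

For an $\wedge$ gate with inputs $a,b$ and output $c$, consider the score
$$[a\wedge\neg b]+[\neg a]+2[a\wedge c]+2[b\wedge c]+3[\neg c].$$
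It equals $4$ on the correct triples $(a,b,c)=000,010,100,111$. On the incorrect triples $001,011,101,110$ it equals $1,3,3,3$.

Counted with multiplicity, the score has nine terms. For each term, add $S$ new variables. For each such variable $r$ and each literal $\ell$ of the term, add the constraint $r\to\ell$. These $S$ variables have $2^S$ admissible assignments if the term is true, and one otherwise. Finally, add $t$ variables that are each constrained to equal $1$.

Put $W=2^{4SA}$. An assignment to the vertices extends to exactly $W$ solutions if it is an accepting computation, and to at most $2^{-S}W$ solutions otherwise. Assignments of the second type contribute at most $2^{N-S}W=2^{-t}W$ solutions in total. This proves item 1. Item 2 follows from $V=N+9SA+t$ and the last $t$ constraints. ∎

Define
$$\Lambda_\alpha(a,c)=(a-\alpha c)_++(c-\alpha a)_+ .$$
The next lemma builds a circuit that performs randomized response on a bit $b$. The weights of the true and false answers are, up to a small error, two prescribed counting functions.

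**Lemma 8.** Let $f,g:\{0,1\}^n\times\{0,1\}^k\to\mathbb N$ be given by circuits, where $n,k\ge0$. Let $\eta=2^{-t}$ with $t$ in unary. In polynomial time one can compute a rational $0<\lambda\le\eta$ and a 3-local circuit $\psi$ with input $(x,b)\in\{0,1\}^n\times\{0,1\}$ such that:

1. There are real functions $\tilde f,\tilde g$ with $f\le\tilde f\le f+\eta$ and $g\le\tilde g\le g+\eta$ such that, for all $\alpha\ge1$, $x$ and $b$,
$$D_\alpha\big(\psi(x,b)\,\|\,\psi(x,1-b)\big)=\lambda\sum_w\Lambda_\alpha\big(\tilde f(x,w),\tilde g(x,w)\big).$$
2. The output distributions on any two inputs have statistical difference at most $\eta$.

*Proof.* Let $C_0$ and $C_1$ give $f$ and $g$. Pad their witnesses with forced zeros to a common length. Apply Lemma 7 to $C(y,w,s,z)=C_s(y,w,z)$, where $s$ is one bit.

Define $W\tilde f(y,w)$ as the number of solutions with the given $y,w$ and $s=0$. Define $W\tilde g(y,w)$ in the same way with $s=1$. Put $\lambda=W2^{-V}$. Lemma 7 gives the required bounds on $\tilde f$, $\tilde g$ and $\lambda$.

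The coins of $\psi$ are the $V$ variables, which include $y,w,s$, and further bits $d_1,\dots,d_J,c_1,\dots,c_n$. The circuit outputs
$$\omega=\big(y,\ w,\ (d_j\wedge\Gamma_j,\ \neg d_j\wedge\Gamma_j)_{j\le J}\big)$$
and
$$\beta=b\oplus s\oplus\bigoplus_{j\le J}d_j\oplus\bigoplus_{i\le n}\big((x_i\wedge c_i)\oplus(y_i\wedge c_i)\big).$$
Each bit of $\omega$ depends on at most three sources, and Lemma 6 applies to $\beta$. It therefore suffices to analyze the pair $(\omega,\beta)$.

The distribution of $\omega$ does not depend on the input. The string $\omega$ reveals which constraints hold, and it reveals $d_j$ exactly when $\Gamma_j$ holds. Fix $x$ and distinguish three types of $\omega$.

*Some $\Gamma_j$ fails.* Flipping $d_j$ preserves $\omega$ and flips $\beta$. Hence $\beta$ is uniform given $\omega$, on every input. This type has probability at least $1-\eta$ by Lemma 7, which proves item 2.

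*All constraints hold, but $y_i\ne x_i$ for some $i$.* Flipping $c_i$ preserves $\omega$ and flips $\beta$. Again $\beta$ is uniform given $\omega$, for both values of $b$.

*All constraints hold and $y=x$.* Then $\omega$ is specified by $w$ and $d=(d_1,\dots,d_J)$. On input $(x,b)$, the outcome $(\omega,\,b\oplus\bigoplus_jd_j)$ has probability $2^{-J}\lambda\tilde f(x,w)$. The outcome with the opposite last bit has probability $2^{-J}\lambda\tilde g(x,w)$. Flipping $b$ exchanges these probabilities. The two outcomes together contribute $2^{-J}\lambda\Lambda_\alpha(\tilde f(x,w),\tilde g(x,w))$ to $D_\alpha$.

The first two types contribute nothing, because $\alpha\ge1$. Summing the third type over $w$ and $d$ proves item 1. ∎

### 3.3 Hardness for locality three

Let $\alpha=u/v$ with integers $u>v\ge1$, and let $L\in\mathsf{coNP}^{\#\mathsf P}$. Take $H\in\mathsf{GapP}$ from (2) and replace it by $2H-1$. Now $H$ takes only odd values, and $I\in L$ if and only if $H(w)<0$ for all $w$.

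With $G$ from (1), put
$$f=uG+H=(u-1)G+(G+H),\qquad g=vG.\tag{3}$$
These are $\#\mathsf P$ functions satisfying $f-\alpha g=H$ and $f\ge g$.

Apply Lemma 8 with $n=0$ and $\eta\le1/(2\alpha)$. For every $w$,
$$\tilde g-\alpha\tilde f\le g+\eta-\alpha g=\eta-(u-v)G<0 .$$
Also, $\tilde f-\alpha\tilde g$ differs from $H$ by at most $\alpha\eta\le1/2$, so it has the sign of $H$. Thus $\Lambda_\alpha(\tilde f(w),\tilde g(w))=0$ exactly when $H(w)<0$. By Reformulation 2, $\psi$ is $\varepsilon$-DP if and only if $I\in L$. This completes the proof of Theorem 5. ∎

## 4 The complexity of deciding approximate differential privacy

We now prove the main result.

**Theorem 9.** For every fixed $\varepsilon\ge0$ and $0<\delta<1$, Decide-$\varepsilon,\delta$-DP is $\mathsf{coNP}^{\#\mathsf P^{\#\mathsf P}}$-complete, even for 3-local circuits. It is also complete for this class when $e^\varepsilon$ and $\delta$ are part of the input.

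The upper bound, with the parameters in the input, is proved in [11, Section 4.1].

For the lower bound, note that $D_\alpha$ is a sum of positive parts. By Lemma 4, such sums express every $\#\mathsf P^{\#\mathsf P}$ function. Pure privacy only tests whether the sum is zero, whereas approximate privacy compares it with a threshold. We first show how to turn an arbitrary threshold into the prescribed constant $\delta$.

### 4.1 Moving the threshold to $\delta$

Call a circuit with one input bit a *$q$-erasure* if it has a set of *blank* outcomes with two properties. Each blank outcome is equally likely under both inputs, and their total probability is $q$. Every other outcome is possible under at most one input.

**Lemma 10.** Given a rational $\theta\in(0,1]$ and $K\ge1$ in unary, one can construct in polynomial time a 3-local $q$-erasure with $\theta\le q<\theta/(1-2^{-K})$.

*Proof.* On input $b$, output coins $r_1,\dots,r_j$ and the bit $b\oplus\bigoplus_i(r_i\wedge r'_i)$, where the $r'_i$ are further coins. The last bit equals $b$ if all $r_i$ are zero, and is uniform otherwise. After applying Lemma 6, this is a 3-local $(1-2^{-j})$-erasure. Running several erasures on $b$ with independent coins multiplies their parameters.

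Start with $q=1$. In round $j=1,\dots,K$, multiply $q$ by $1-2^{-j}$ for as long as the result remains at least $\theta$. After round $j$ we have $\theta\le q<\theta/(1-2^{-j})$. The first round uses at most $\log_2(1/\theta)$ factors. Each later round uses at most two, because $(1-2^{-j})^3\le1-2^{1-j}$ for $j\ge2$. Take one erasure for each factor. ∎

For $f,g$ as in Lemma 8 and $a\ge1$, write
$$\Phi_a(x)=\sum_w\Lambda_a\big(f(x,w),g(x,w)\big).$$

**Lemma 11.** Fix $0\le\varepsilon\le\varepsilon'$ and $0<\delta<1$. From circuits giving $f,g$ and an integer $T\ge0$ in binary, one can construct in polynomial time a 3-local circuit $\psi$ such that:

1. if $\Phi_\alpha(x)\le T$ for all $x$, then $\psi$ is $(\varepsilon,\delta)$-DP;
2. if $\Phi_{\alpha'}(x)\ge T+1$ for some $x$, then $\psi$ is not $(\varepsilon',\delta)$-DP.

*Proof.* Choose a polynomially bounded $t$ such that $\eta=2^{-t}$ satisfies
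$$2^{k+1}\alpha'\eta\le\tfrac14\qquad\text{and}\qquad\eta(T+1)\le\delta .$$
Let $\psi_0$ and $\lambda\le\eta$ be given by Lemma 8. Write $\Delta_a(x)=D_a(\psi_0(x,b)\|\psi_0(x,1-b))$, which does not depend on $b$.

Increasing each argument of $\Lambda_a$ by at most $\eta$ changes its value by at most $2a\eta$. There are $2^k$ strings $w$, so
$$|\Delta_a(x)-\lambda\Phi_a(x)|\le\lambda/4\qquad\text{for }a\in\{\alpha,\alpha'\}.\tag{4}$$

Put
$$\theta=\frac{1-\delta}{1-\lambda(T+\frac14)} .$$
Then $0<\theta\le1$, since $\lambda(T+1)\le\delta$. Lemma 10, applied with $2^{-K}\le\lambda/2$, gives a $q$-erasure $\sigma$ with $\theta\le q<\theta/(1-\lambda/2)$. Define
$$\psi(x,b)=\big(\psi_0(x,b),\sigma(b)\big),$$
where the two parts use independent coins.

Consider first neighbors that differ in $x$. They give the same distribution of $\sigma$. Their statistical difference is therefore at most $\eta\le\delta$, and so is their $D_\alpha$.

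For neighbors that differ in $b$, separating the blank outcomes of $\sigma$ from the others gives
$$D_a\big(\psi(x,b)\|\psi(x,1-b)\big)=(1-q)+q\Delta_a(x)=1-q\big(1-\Delta_a(x)\big).\tag{5}$$

If $\Phi_\alpha(x)\le T$, then (4) gives
$$q\big(1-\Delta_\alpha(x)\big)\ge\theta\big(1-\lambda(T+\tfrac14)\big)=1-\delta .$$
So (5) is at most $\delta$ for $a=\alpha$, which proves item 1.

If $\Phi_{\alpha'}(x)\ge T+1$, then (4) gives
$$q\big(1-\Delta_{\alpha'}(x)\big)\le q\big(1-\lambda(T+\tfrac34)\big)\le q\big(1-\tfrac\lambda2\big)\big(1-\lambda(T+\tfrac14)\big)<1-\delta .$$
So (5) exceeds $\delta$ for $a=\alpha'$, which proves item 2. ∎

### 4.2 Hardness

*Proof of Theorem 9.* Let $L\in\mathsf{coNP}^{\#\mathsf P^{\#\mathsf P}}$, and let $O$ be a $\mathsf{PP}$-complete language. An oracle for $O$ and an oracle for a $\#\mathsf P$-complete function simulate each other in deterministic polynomial time. Hence $\#\mathsf P^{\#\mathsf P}=\#\mathsf P^O$.

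We use Lemma 4 twice. First, (2) gives $H_1\in\mathsf{GapP}^O$ such that $I\in L$ if and only if $H_1(x)\le0$ for all $x\in\{0,1\}^n$. By (1), there is an efficiently computable integer $T$, depending only on $|I|$, such that $F=T+H_1$ is in $\#\mathsf P^O$.

Second, $F$ counts the accepting runs of a machine with an ordinary $\#\mathsf P$ oracle. Lemma 4 with the empty oracle gives $H\in\mathsf{GapP}$ with $F(x)=\sum_wH(x,w)_+$. Therefore
$$I\in L\iff\sum_{w\in\{0,1\}^k}H(x,w)_+\le T\ \text{ for all }x\in\{0,1\}^n,\tag{6}$$
where $n$ and $k$ are polynomial in $|I|$. The sums are integers, so if $I\notin L$ then one of them is at least $T+1$.

Take $G$ for this $H$ from (1). We apply Lemma 11 with $\varepsilon'=\varepsilon$, in two cases.

*Case $\varepsilon>0$.* Write $\alpha=u/v$ and define $f,g$ by (3). Since $f-\alpha g=H$ and $g\le f$, we have $\Lambda_\alpha(f,g)=H_+$. Thus $\Phi_\alpha(x)$ is the sum in (6). Use the threshold $T$.

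*Case $\varepsilon=0$.* Here $\Lambda_1(f,g)=|f-g|$. Append one bit to $w$. Put $(f,g)=(G+H,\,G)$ when this bit is $0$, and $(f,g)=(G+H,\,0)$ when it is $1$. Since $|H|+H=2H_+$,
$$\Phi_1(x)=\sum_w\big(|H(x,w)|+G+H(x,w)\big)=2^kG+2\sum_wH(x,w)_+ .$$
Use the threshold $2^kG+2T$.

In both cases we obtain a 3-local circuit that is $(\varepsilon,\delta)$-DP if and only if $I\in L$. ∎

**Remark 12.** The reduction uses polynomially many input bits and output bits. With logarithmically many outputs the problem is in $\mathsf{coNP}^{\#\mathsf P}$ [11]. With logarithmically many inputs it is in $\mathsf P^{\#\mathsf P^{\#\mathsf P}}$, since the procedure of [11] can then enumerate the neighbors. So neither restriction preserves completeness unless the corresponding classes coincide.

## 5 The complexity of approximating the privacy parameters $\varepsilon,\delta$

The hard instances above rely on exponentially small differences. We now show how much is gained by allowing a constant gap, and that the gain depends on which parameter has the gap.

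**Theorem 13.** The problem Gap-DP$(\varepsilon,\delta;\varepsilon',\delta')$ is:

- (a) $\mathsf{coNP}^{\#\mathsf P}$-complete if $\varepsilon<\varepsilon'$ and $\delta=\delta'>0$;
- (b) $\forall\cdot\mathsf{BPP}_{\rm path}$-complete if $0<\varepsilon<\varepsilon'$ and $\delta=\delta'=0$;
- (c) $\forall\cdot\mathsf{SZK}$-complete if $0<\delta<\delta'$.

Hardness in (a) and (b) holds for 3-local circuits.

In the upper bounds, $x,x'$ is an ordered pair of neighbors, $P=\psi(x)$ and $Q=\psi(x')$. If $\psi$ has $m$ coins, we write $A(o)=2^mP(o)$ and $B(o)=2^mQ(o)$. These are $\#\mathsf P$ functions of $(\psi,x,x',o)$.

### 5.1 A gap in $\varepsilon$ when $\delta>0$

*Upper bound.* The gap lets us use a violating event that is recognizable in the polynomial hierarchy. Fix a rational $\kappa>1$ with $\alpha\kappa^4\le\alpha'$. Take $\hat A,\hat B$ from (F1) and let
$$E=\{o:\hat A(o)>\alpha\kappa^2\hat B(o)\}.$$

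If $o\in E$, then $A(o)\ge\hat A(o)/\kappa>\alpha\kappa\hat B(o)\ge\alpha B(o)$. If $A(o)>\alpha'B(o)$, then $\hat A(o)>\alpha'\hat B(o)/\kappa^2\ge\alpha\kappa^2\hat B(o)$, so $o\in E$. Consequently
$$D_{\alpha'}(P\|Q)\le P(E)-\alpha Q(E)\le D_\alpha(P\|Q).\tag{7}$$

Membership in $E$ is decidable in $\mathsf P^{\Sigma_2^p}$. So $2^mP(E)$ and $2^mQ(E)$ are $\#\mathsf P^{\mathsf{PH}}$ functions of $(\psi,x,x')$. By (F2), they can be computed with a $\#\mathsf P$ oracle.

A nondeterministic machine now guesses $x,x'$ and reports a violation if $P(E)-\alpha Q(E)>\delta$. By (7), it never does so on a yes-instance, and it does so on some branch for every no-instance.

*Hardness.* For unrestricted circuits, this is implicit in the direct hardness proof in the appendix of [11]. For 3-local circuits, take $H(x)$ from (2) and $G$ from (1). Apply Lemma 11 with $k=0$, $f=G+H$, $g=0$ and $T=G$. Then $\Phi_a(x)=G+H(x)$ for every $a$, so both items of the lemma apply as required. ∎

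### 5.2 A gap in $\varepsilon$ when $\delta=0$

*Upper bound.* We quantify universally over $x,x',o$. It remains to distinguish $A\le\alpha B$ from $A>\alpha'B$ in $\mathsf{BPP}_{\rm path}$.

Fix positive integers $i,j$ such that $\rho=i/j$ lies strictly between $\alpha$ and $\alpha'$. Fix an integer $t$ with $(\rho/\alpha)^t\ge2$ and $(\alpha'/\rho)^t\ge4$. Consider the $\#\mathsf P$ functions
$$f=4(iB)^t+1,\qquad g=4(jA)^t .$$
If $A\le\alpha B$, then $g\le2(iB)^t\le f/2$. If $A>\alpha'B$, then $g\ge16(iB)^t$, and also $g\ge4$ because $A\ge1$. Averaging these two bounds gives $g\ge2f$.

*Hardness.* Take a problem in $\forall\cdot\mathsf{BPP}_{\rm path}$. Choose a constant $t$ such that $\eta=2^{-t}$ satisfies $1+2\eta\le\alpha$ and $1/(2\eta)>\alpha'$. Raising the two defining functions to the power $t$ gives $a,c\in\#\mathsf P$ such that:

- on a yes-instance, every $w$ has $a(w)\ge1$ and $c(w)\le\eta a(w)$;
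- on a no-instance, some $w$ has $c(w)\ge1$ and $a(w)\le\eta c(w)$.

Apply Lemma 8 with $n=0$, $f=a+c$ and $g=a$.

On a yes-instance, both $\tilde f(w)$ and $\tilde g(w)$ lie in $[a(w),(1+2\eta)a(w)]$ for every $w$. All terms $\Lambda_\alpha(\tilde f,\tilde g)$ vanish, so the circuit is $\varepsilon$-DP.

On a no-instance, some $w$ has $\tilde f(w)\ge c(w)>0$ and $\tilde g(w)\le2\eta c(w)$. Then $\tilde f(w)>\alpha'\tilde g(w)$, so the circuit is not $\varepsilon'$-DP. ∎

### 5.3 A gap in $\delta$

*Upper bound.* We quantify universally over $x,x'$. Since $D_{\alpha'}\le D_\alpha$, it suffices to distinguish $D_\alpha(P\|Q)\le\delta$ from $D_\alpha(P\|Q)>\delta'$ in $\mathsf{SZK}$.

Let $P^*$ sample from $P$ with probability $1/\alpha$, and output a new symbol $\bot$ otherwise. Then
$$D_1(P^*\|Q)=1-\frac1\alpha+\frac1\alpha D_\alpha(P\|Q).$$
To sample with a circuit, replace the probability $1/\alpha$ by a dyadic rational in $[0,1]$ within $(\delta'-\delta)/(4\alpha)$ of it. The statistical difference changes by at most this amount. The two cases remain separated by distinct constant thresholds. The claim follows from (F4) and closure under complement.

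*Hardness.* Take a problem in $\forall\cdot\mathsf{SZK}$. Fix $0<\eta\le\delta$ with $1-(1+\alpha')\eta>\delta'$. By (F3), an instance yields distributions $P^0_w,P^1_w$ for each quantified string $w$. On a yes-instance, all these pairs have statistical difference at most $\eta$. On a no-instance, some pair has statistical difference at least $1-\eta$.

A single polynomial-size circuit samples $P^b_w$ given $(w,b)$. It runs the map of (F3), evaluates the selected sampler, and pads the result injectively to a fixed length.

Changing one bit of $w$ could change this distribution completely, so we encode $w$ redundantly. Fix a power of two $R\ge1/\delta$. The input of $\psi$ consists of $b$ and one block of $R$ bits for each position of $w$. The circuit forms $w$ by selecting a uniformly random bit from each block, and outputs a sample from $P^b_w$.

Flipping a bit in a block matters only when that bit is selected. Such neighbors therefore have statistical difference at most $1/R\le\delta$. On a yes-instance, neighbors that differ in $b$ have statistical difference at most $\eta\le\delta$, by convexity. So $\psi$ is $(0,\delta)$-DP, and hence $(\varepsilon,\delta)$-DP.

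On a no-instance, take a string $w$ whose pair is far apart, and fill each block with the corresponding bit of $w$. Some event $E$ has $P^0_w(E)\ge1-\eta$ and $P^1_w(E)\le\eta$. Thus
$$D_{\alpha'}(P^0_w\|P^1_w)\ge1-(1+\alpha')\eta>\delta' ,$$
and $\psi$ is not $(\varepsilon',\delta')$-DP. ∎

### 5.4 Consequences

**Corollary 14.** The problem in Theorem 13(b) is $\Pi_2^p$-hard and lies in $\Pi_3^p$. Whenever $0\le\delta<\delta'<1$, Gap-DP is $\mathsf{coNP}$-hard and lies in $\mathsf{coAM}$. In the latter case it is not $\mathsf{NP}$-hard unless the polynomial hierarchy collapses.

*Proof.* Taking $f$ to be twice the number of witnesses and $g=1$ shows that $\mathsf{NP}\subseteq\mathsf{BPP}_{\rm path}$. By (F1), $\mathsf{BPP}_{\rm path}\subseteq\mathsf P^{\Sigma_2^p}$. Applying $\forall$ to these inclusions gives the first statement.

The upper bound in Section 5.3 does not use $\delta>0$. We have $\mathsf{SZK}\subseteq\mathsf{coAM}$ [10, 21] and $\mathsf{MAM}=\mathsf{AM}$ [2], so $\forall\cdot\mathsf{SZK}\subseteq\mathsf{coAM}$. The inclusion $\mathsf{NP}\subseteq\mathsf{coAM}$ would collapse the hierarchy [4].

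For $\mathsf{coNP}$-hardness, map a formula $\phi$ to $\psi(x,b)=b\wedge\phi(x)$. This circuit is constant if $\phi$ is unsatisfiable. Otherwise two neighbors have disjoint output supports. ∎

The distinguishing problem in [11] is described as both $\mathsf{NP}$-hard and $\mathsf{coNP}$-hard. This is consistent with Corollary 14: the reduction there gives $\mathsf{NP}$-hardness when the *less* private circuits are the yes-instances.

**Remark 15.** Suppose that some language in $\mathsf E$ requires SAT-oracle circuits of size $2^{\Omega(n)}$ for all large $n$. Then $\mathsf{AM}=\mathsf{NP}$ and $\mathsf{BPP}^{\mathsf{NP}}=\mathsf P^{\mathsf{NP}}$, also for promise problems [15]. Since $\mathsf{BPP}_{\rm path}\subseteq\mathsf{BPP}^{\mathsf{NP}}$ [12], case (b) is then $\Pi_2^p$-complete. Every case with $\delta<\delta'$ is then $\mathsf{coNP}$-complete.

## 6 Related work

The closest work is that of Gaboardi, Nissim and Purser [11]. The model and the two exact upper bounds for general circuits are theirs. So is the idea of encoding a count in the bias of a randomized response, with the quantified string placed in the input or the output. Our main reduction uses both places at once: it maximizes over a string in the input and sums over a string in the output.

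Murtagh and Vadhan [18] proved that computing optimal composition is $\#\mathsf P$-complete, and gave an efficient approximation algorithm. Bun, Gaboardi and Glinskih [5] studied Boolean programs with loops. There, deciding pure privacy and deciding approximate privacy are both $\mathsf{PSPACE}$-complete, and the gap problem is $\mathsf{PSPACE}$-hard. The differences in our table are thus a feature of the loop-free setting. Cheng, Lin and Jiang [6] recently encoded pure privacy verification as stochastic satisfiability with signed weights.

Watson [25] proved $\mathsf C_=\mathsf P$-completeness for several exact properties of samplable distributions. He also gave linear-time tests of independence and exchangeability for 2-local samplers, and Section 3.1 is in the same spirit. Bhattacharyya et al. [3] showed that computing statistical difference exactly is $\#\mathsf P$-complete for product distributions.

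The perfect randomized encodings of Applebaum, Ishai and Kushilevitz [1] give locality four for formulas. Lemma 8 reaches locality three by asking for less. It simulates the computation only on a rare, publicly visible event, and hides the input completely otherwise.

## 7 Conclusions and future work

**Exact verification.** Deciding $(\varepsilon,\delta)$-differential privacy of loop-free programs is $\mathsf{coNP}^{\#\mathsf P^{\#\mathsf P}}$-complete for all fixed $\varepsilon\ge0$ and $0<\delta<1$. Hence it does not reduce to the pure problem unless $\mathsf{coNP}^{\#\mathsf P^{\#\mathsf P}}=\mathsf{coNP}^{\#\mathsf P}$. With any constant slack in $\varepsilon$, such a reduction does exist, by Theorems 5 and 13(a).

**Boundary cases.** For $0=\delta<\delta'$ we have shown only that the gap problem is $\mathsf{coNP}$-hard and in $\forall\cdot\mathsf{SZK}$. These bounds match under the hypothesis of Remark 15, but we have no unconditional completeness result. We have not treated $\varepsilon=\delta=\delta'=0$, where yes-instances must ignore their input in distribution.

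**Locality.** Locality three is the threshold for pure privacy. For $\delta>0$, we leave open the complexity of 2-local circuits. We also do not know whether Theorem 13(c) holds for circuits of constant locality.

## References

1. B. Applebaum, Y. Ishai, E. Kushilevitz. Cryptography in NC⁰. *SIAM J. Comput.*, 2006.
2. L. Babai. Trading group theory for randomness. *STOC*, 1985.
3. A. Bhattacharyya, S. Gayen, K. S. Meel, D. Myrisiotis, A. Pavan, N. V. Vinodchandran. On approximating total variation distance. *IJCAI*, 2023. arXiv:2206.07209.
4. R. Boppana, J. Håstad, S. Zachos. Does co-NP have short interactive proofs? *Inf. Process. Lett.*, 1987.
5. M. Bun, M. Gaboardi, L. Glinskih. The complexity of verifying Boolean programs as differentially private. *CSF*, 2022. arXiv:2309.04642.
6. C. Cheng, J. C. Lin, J.-H. R. Jiang. Stochastic Boolean satisfiability with signed weights. arXiv:2612.24284, 2026.
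7. C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves: privacy via distributed noise generation. *EUROCRYPT*, 2006.
8. C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
9. S. Fenner, L. Fortnow, S. Kurtz. Gap-definable counting classes. *J. Comput. Syst. Sci.*, 1994.
10. L. Fortnow. The complexity of perfect zero-knowledge. *STOC*, 1987.
11. M. Gaboardi, K. Nissim, D. Purser. The complexity of verifying loop-free programs as differentially private. *ICALP*, 2020. Full version: arXiv:1911.03272.
12. Y. Han, L. Hemaspaandra, T. Thierauf. Threshold computation and cryptographic security. *SIAM J. Comput.*, 1997.
13. Z. Hu, Y. Liu. On quantum interactive proofs with a laconic prover. Preprint, arXiv:2609.39495, 2026.
14. M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theor. Comput. Sci.*, 1986.
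15. A. Klivans, D. van Melkebeek. Graph nonisomorphism has subexponential size proofs unless the polynomial-time hierarchy collapses. *SIAM J. Comput.*, 2002.
16. M. Lyu, D. Su, N. Li. Understanding the sparse vector technique for differential privacy. *PVLDB*, 2017.
17. I. Mironov. On significance of the least significant bits for differential privacy. *CCS*, 2012.
18. J. Murtagh, S. Vadhan. The complexity of computing the optimal composition of differential privacy. *TCC*, 2016.
19. T. Okamoto. On relationships between statistical zero-knowledge proofs. *J. Comput. Syst. Sci.*, 2000.
20. I. G. Rosenberg. Reduction of bivalent maximization to the quadratic case. *Cahiers du Centre d'Études de Recherche Opérationnelle*, 1975.
21. A. Sahai, S. Vadhan. A complete problem for statistical zero knowledge. *J. ACM*, 2003.
22. L. Stockmeyer. On approximation algorithms for #P. *SIAM J. Comput.*, 1985.
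23. S. Toda, O. Watanabe. Polynomial-time 1-Turing reductions from #PH to #P. *Theor. Comput. Sci.*, 1992.
24. J. Torán. Complexity classes defined by counting quantifiers. *J. ACM*, 1991.
25. T. Watson. The complexity of deciding statistical properties of samplable distributions. *Theory of Computing* 11(1):1–34, 2015.
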